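\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{claim}{Claim}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\body}{body}

\title{Greedy Colouring in Parallel:\\ Conditional P-Hardness with Two Priority Classes\\ and an Algorithm of Sublinear Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A greedy colouring of a graph is one that first-fit produces for some ordering of the vertices. Jeavons, Scott and Xu compute such a colouring in $O(\Delta+\log n)$ rounds, but need only $O(\log n)$ rounds for a maximal independent set. We ask whether the freedom to choose the ordering makes greedy colouring parallelisable, as it does for maximal independent sets.

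We give a conditional negative answer for orderings that respect just two priority classes. Our assumption is that polynomial-size circuits cannot detect a dense subhypergraph planted, below the log-density threshold, in a sparse random 3-uniform hypergraph. Suppose that an algorithm must take the vertices of degree greater than $n/2$ first, and may otherwise choose the ordering freely. Under our assumption, if it finds the first-fit colouring with polynomial work and polylogarithmic depth, then $\mathbf{P}\subseteq\mathbf{RNC}$. The same conclusion follows from a distributed algorithm with polylogarithmically many rounds whose local computations are themselves parallelisable.

We also show, unconditionally, that a greedy colouring of any $n$-vertex graph, with or without two priority classes, can be found deterministically with polynomial work and depth $n^{25/26}\polylog n$. Whether polylogarithmic depth is possible with no priorities at all remains open.
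\end{abstract}

\section{Introduction}

The basic symmetry-breaking problems share a simple sequential solution: visit the vertices in any order, and let each make the first choice that is still open to it. This produces a maximal independent set (MIS) or a $(\Delta+1)$-colouring. Reproducing the outcome for a \emph{given} ordering is $\mathbf{P}$-complete~\cite{Cook,GHR}. Nevertheless, some MIS and some $(\Delta+1)$-colouring can be found in polylogarithmic parallel time~\cite{KW,Luby,ABI}.

For MIS, every solution is the outcome of some ordering. For colouring this is not so, and the colourings that do arise from an ordering are called \emph{greedy}. They are useful because they often have far fewer than $\Delta+1$ colours. Jeavons, Scott and Xu~\cite{JSX} applied a single feedback mechanism to both problems. They obtained an MIS in $O(\log n)$ rounds, but a greedy colouring only in $O(\Delta+\log n)$ rounds. Following Gavoille et al.~\cite{Gavoille}, they record the belief that greedy colouring is harder than $(\Delta+1)$-colouring. On dense graphs their bound is no better than colouring one vertex at a time, while the known lower bounds for their model are not even superlogarithmic.

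\subsection{Our Results}

Our main result concerns greedy colouring with \emph{two priority classes}. A set $P$ of vertices must precede all the others, and the algorithm chooses the order within each class. This constraint arises when nodes join a network in two batches, or when vertices of high degree are to be coloured first. For MIS and $(\Delta+1)$-colouring it is harmless, since the classes can be handled one after the other.

For greedy colouring it is not harmless, provided that planted dense subhypergraphs are hard to detect (Hypothesis~\ref{hyp}). Under that hypothesis, an algorithm for two-class greedy colouring with polynomial work and polylogarithmic depth implies $\mathbf{P}\subseteq\mathbf{RNC}$ (Theorem~\ref{thm:hard} and Corollary~\ref{cor:dist}). This holds even if $P$ is a clique and is exactly the set of vertices of degree greater than $n/2$. If in addition circuit evaluation needs polynomial depth, then distributed algorithms for this problem with parallelisable local computation need a number of rounds that is polynomial in $\Delta$.

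The usual gadget reductions do not seem to apply here. Any vertex outside $P$ may be coloured before or after any other, so no gadget can be made to wait for its inputs. Instead we spread every gate of a circuit over the whole graph. A true gate forces a certain secret set of vertices to receive small colours in \emph{every} solution. The secret sets of the false gates stay hidden, which prevents an efficient algorithm from finding a solution that ignores the circuit.

Our second result is unconditional. A greedy colouring, with or without two priority classes, can be computed deterministically with polynomial work and depth $n^{25/26}\polylog n$ (Theorem~\ref{thm:alg}). We know of no earlier algorithm of depth $n^{1-\Omega(1)}$ for general graphs.

We do not prove hardness when there are no priorities. Our lower bound also does not cover distributed algorithms whose nodes perform long sequential computations.

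\section{Preliminaries}

Throughout, $G$ is a graph with $n$ vertices and maximum degree $\Delta$, and colours are positive integers.

\subsection{Greedy Colouring}

\begin{definition}[Greedy Colouring]
A colouring of some or all of the vertices of $G$ is \emph{greedy} if every coloured vertex has the smallest colour that appears on none of its neighbours.
\end{definition}

A greedy colouring is proper. First-fit always produces a greedy colouring, and it reproduces any given one if the vertices are ordered by colour.

\begin{definition}[Two-Class Greedy Colouring]
Given $G$ and a set $P$ of vertices, find a greedy colouring of all of $G$ whose restriction to $P$ is a greedy colouring of $G[P]$. The instance is \emph{separated} if $P$ is a clique, every vertex of $P$ has degree greater than $n/2$, and every other vertex has degree less than $n/4$.
\end{definition}

The solutions are exactly the first-fit colourings of the orderings that begin with $P$. In a separated instance $P$ is determined by $G$.

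\subsection{Computation Model}

A \emph{parallel algorithm} is a PRAM algorithm, possibly randomised, that does polynomial work on every input. Its \emph{depth} is its running time. An MIS, and hence a maximal matching, can be found deterministically in polylogarithmic depth~\cite{KW,Luby}. Evaluating a monotone circuit of fan-in two is $\mathbf{P}$-complete~\cite{Gold}.

We call a synchronous distributed algorithm \emph{light} if the computation of each node in each round has polynomial work and polylogarithmic depth in $n$. The algorithms of~\cite{JSX} are light. A light algorithm with $R\le n^{O(1)}$ rounds gives a parallel algorithm of depth $R\polylog n$.

\subsection{Planted Dense Subhypergraphs}

Fix rational numbers $\alpha,\beta,\gamma$ with
\begin{equation}\label{eq:region}
0<\gamma<\tfrac12,\qquad \tfrac32<\beta<2,\qquad \beta\gamma<\alpha<2\gamma,
\end{equation}
for example $(\alpha,\beta,\gamma)=(0.55,1.6,0.3)$. For an integer $\nu$ put
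\[
\delta=\nu^{\gamma-1},\qquad p=\nu^{-\alpha},\qquad q=\nu^{-\beta}.
\]
In the \emph{null} distribution, each triple of a set of $\nu$ points is an edge independently with probability $q$. In the \emph{planted} distribution, each point first joins a hidden set independently with probability $\delta$. Triples inside that set are then edges with probability $p$, and other triples with probability $q$, all independently.

\begin{hypothesis}\label{hyp}
For some $\alpha,\beta,\gamma$ satisfying \eqref{eq:region} the following holds. For every family of polynomial-size circuits and all sufficiently large $\nu$, the acceptance probabilities under the planted and null distributions differ by at most $1/2$.
\end{hypothesis}

The condition $\alpha>\beta\gamma$ places the planted part below the log-density threshold of Bhaskara et al.~\cite{BCCFV}. The hypothesis is a non-uniform, randomly planted form of the Hypergraph Dense versus Random conjecture of Chlamt\'a\v{c}, Dinitz and Makarychev~\cite{CDM}. Dhawan, Mao and Wein~\cite[Theorem~2.2]{DMW} study exactly these two distributions. They prove that no polynomial of degree $\nu^{o(1)}$ weakly separates them anywhere in the region \eqref{eq:region}. We need hardness at only one point of that region.

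\section{Related Results}

\subsection{Distributed Greedy Colouring}

Any $(\Delta+1)$-colouring can be made greedy by sweeping through its colour classes, which gives $O(\Delta+\log n)$ rounds in total~\cite{Gavoille}. Two sweeps handle two priority classes. For one class, M\'etivier et al.~\cite{Metivier} and Jeavons, Scott and Xu~\cite{JSX} reach the same bound with weaker nodes.

Gavoille et al.\ prove a lower bound of $\Omega(\log n/\log\log n)$ rounds, and Khoury and Schild~\cite{KS} have now obtained that bound for MIS. Locality alone cannot give much more. Network decomposition solves the problem, with one class or two, in $O(\log^2 n)$ rounds~\cite{LS,GKM}. That method is not light, because it collects a whole cluster at one node and runs first-fit there. When nodes can only beep, every colouring algorithm needs $\Omega(\Delta+\log n)$ rounds~\cite{Casteigts}, whether it is greedy or not.

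\subsection{Parallel Greedy Algorithms}

\begin{table}[t]
\caption{Parallel depth, omitting polylogarithmic factors}\label{tab:known}
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Orderings allowed & MIS & Greedy colouring & Greedy colouring, this paper\\\hline\hline
One given ordering & $\mathbf{P}$-complete & $\mathbf{P}$-complete & \\\hline
Two classes & $\mathbf{NC}$ & $\Delta$ & $n^{25/26}$; $\mathbf{P}$-hard under Hyp.~\ref{hyp}\\\hline
All orderings & $\mathbf{NC}$ & $\Delta$ & $n^{25/26}$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:known} compares the two problems. For MIS, even a uniformly random ordering can be followed in polylogarithmic depth~\cite{BFS}. For colouring, Hasenplaugh et al.~\cite{HKSL} gain parallelism by ordering vertices only by the rounded logarithm of their degree, largest first. Their depth bounds remain at least linear in $\Delta$. On a separated instance every such ordering begins with $P$, so Theorem~\ref{thm:hard} applies however ties are broken. Karp, Upfal and Wigderson~\cite{KUW} prove polynomial lower bounds for finding a maximal set when independence is given by an oracle. In our problem the whole input is explicit.

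\subsection{Techniques from Cryptography}

We borrow from Yao's garbled circuits the idea of giving each wire a secret that is unlocked by the secrets of its inputs, together with the gate-by-gate hybrid argument~\cite{Yao,LP}. The monotone version is closest to his secret sharing scheme, described in~\cite{Vinod}. Planted dense or non-expanding sets have been used as cryptographic secrets in~\cite{ABW,App}. What is new here is that the unlocking is forced by the definition of a greedy colouring.

\section{Lower Bound for Two Priority Classes}

\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp}. There is a constant $c_0$ such that the following holds. Suppose that a parallel algorithm of non-decreasing depth $D(n)$ solves every separated instance of two-class greedy colouring with probability at least $0.9$. Then monotone circuits with $m$ gates can be evaluated, with error probability at most $1/3$, by a parallel algorithm of depth $D(m^{c_0})+\polylog m$.
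\end{theorem}

Here is the plan. Each gate receives a secret set of \emph{tags}, called its label. Each vertex outside $P$ carries some random tags, and is \emph{marked} by a gate if one of them lies in the label. Once the vertices marked by the inputs of a gate have been coloured, almost all those marked by the gate itself reach a colour for which no neighbour competes. Greediness does not allow them to pass that colour. So if the output is true, most vertices are forced to share a colour with a vertex of $P$.

To achieve the same when the output is false, an algorithm needs large independent sets. We show that these come only from the labels, and that the labels of false gates can be erased without the algorithm noticing.

\subsection{The Construction}

Let the circuit have gates $1,\dots,g$ in topological order, inputs included, with output $g$. We may assume that the two inputs of each gate are distinct. From now on $m>g$ is a sufficiently large power of two.

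\paragraph{Clauses.}
We rewrite the circuit using \emph{variables}: a variable $0$, the gates, and $m^6$ \emph{extra} variables. Variable $a\le g$ has \emph{level} $a$, and the extra variables have level $m$. The \emph{facts} are the variable $0$ and the true inputs. There are three kinds of clause.
\begin{itemize}
\item An AND gate $c$ with inputs $a,b$ gives $a\wedge b\to c$.
\item An OR gate $c$ with inputs $a,b$ gives $0\wedge a\to c$ and $0\wedge b\to c$.
\item An extra variable $c$ gives $0\wedge g\to c$.
\end{itemize}
A variable is \emph{true} if it can be derived from the facts. There are at most $\ell=2m^6$ variables and at most $\ell$ clauses. If the output is true, then so is every extra variable. If it is false, then at most $2m$ clauses have two true premises.

\paragraph{Parameters.}
Take $\alpha,\beta,\gamma$ from Hypothesis~\ref{hyp}. Let $\nu=m^C$, define $\delta,p,q$ from $\nu$ as above, and put $N=\nu/m^3$ and $k=\delta N$. By \eqref{eq:region}, the numbers $2\gamma-\alpha$, $\beta-1-\gamma$, $2\beta-3$ and $2\alpha-3\gamma$ are positive. So we can fix an integer $C$, with $C\alpha,C\beta,C\gamma$ integers, such that
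\begin{equation}\label{eq:par}
k^2p\ge m^{30},\qquad kNq\le m^{-30},\qquad N^3q^2+k^3p^2\le m^{-30}.
\end{equation}
Define
\begin{align*}
T&=\ell(2k)^4, & \mu&=k^6p/T, & \rho&=1/(m^5k),\\
K&=m^6k, & M&=\tbinom N3^2N, & h&=MK.
\end{align*}
Let $Q$ be the least power of two that is at least $mh\mu M^4$, and put
\[
\eta=m^3/(\mu Q),\qquad n_1=hm/\eta=h\mu Q/m^2 .
\]
Note that $\rho K=m$ and $\mu=k^2p/(32m^6)\ge m^{20}$. All these quantities and their reciprocals are bounded by a polynomial in $m$.

\paragraph{Labels and rules.}
Each variable $a$ has its own set $A_a$ of $N$ tags. Its \emph{label} $X_a$ contains each tag of $A_a$ independently with probability $\delta$.

A \emph{potential rule} of a clause $a\wedge b\to c$ is a triple $e=(f,f',x)$, where $f\subseteq A_a$ and $f'\subseteq A_b$ have size three and $x\in A_c$. Its \emph{head} is $x$, and $\body(e)=f\cup f'$. Each clause has $M$ potential rules. We call $e$ \emph{genuine} if $f\subseteq X_a$, $f'\subseteq X_b$ and $x\in X_c$. Each potential rule becomes a \emph{rule} independently, with probability $p/T$ if it is genuine and $q/T$ otherwise.

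In the analysis we shall also declare some clauses to be \emph{blank}. In a blank clause the probability is $q/T$ for every potential rule. The reduction itself uses no blank clauses.

\paragraph{The graph.}
We build $G$ in five steps, making all random choices independently.
\begin{enumerate}
\item Choose $h$ sets of tags, called \emph{profiles}, each containing each tag with probability $\rho$. For each profile create $m/\eta$ \emph{main} vertices, so that there are $n_1$ in all. Write $S_v$ for the profile of $v$. Say that $v$ is \emph{marked by} $a$ if $S_v\cap X_a\ne\emptyset$.
\item Create a clique $P$ on $Q$ further vertices.
\item For each main vertex $v$, each $j\in P$, and each rule $e$ with head in $S_v$, let $v$ \emph{draw} the pair $(j,e)$ with probability $\eta$. If it does, we say that $v$ \emph{holds} $j$ with \emph{role} $e$.
\item Simultaneously delete every main vertex that is marked by a fact, or holds some $j$ with two roles, or holds two vertices of $P$ in common with another main vertex.
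\item Join each remaining main vertex to the vertices of $P$ that it does not hold. Join two remaining main vertices $u,v$ if they hold a common $j$, with roles $e_u,e_v$, such that
\begin{equation}\label{eq:edge}
S_u\cap\body(e_v)\ne\emptyset\quad\text{and}\quad S_v\cap\body(e_u)\ne\emptyset .
\end{equation}
\end{enumerate}
By step 4, the vertex $j$ and the two roles in \eqref{eq:edge} are unique. Every probability used is a power of two, and $(G,P)$ can be generated with polynomial work and depth $\polylog m$.

The reduction runs the colouring algorithm on $(G,P)$. It \emph{accepts} if the result is a proper colouring in which at least $n_1/2$ main vertices share a colour with a vertex of $P$.

\subsection{Typical Properties of the Construction}

We use three standard bounds for a sum $Z$ of independent indicator variables. If $\E Z\le y$, then $\Prob[Z>2y]\le \exp(-y/3)$, and $\Prob[Z\ge ry]\le \exp(-ry)$ for $r\ge8$. If $\E Z\ge y$, then $\Prob[Z<y/2]\le \exp(-y/8)$.

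\begin{lemma}\label{lem:typ}
Fix any set of blank clauses. With probability $1-\exp(-\Omega(m))$ all of the following hold before the deletions in step 4.
\begin{enumerate}
\item[(a)] Every label has size between $k/2$ and $2k$.
\item[(b)] In each non-blank clause $a\wedge b\to c$, every $x\in X_c$ is the head of between $\mu/5000$ and $4\mu$ genuine rules.
\item[(c)] For each clause and each set $Y$ of at most $K$ tags, the number of its rules with body inside $Y$ is at most $mK$ if it is blank, and at most $mK+8k\mu$ otherwise.
\item[(d)] Every tag lies in at most $2\rho h$ profiles. Every set of $K$ tags is disjoint from fewer than $K$ profiles. Every main vertex is marked by an extra variable.
\item[(e)] Each pair $(j,e)$ is drawn by at most $2m$ vertices of each profile. Each vertex draws at most $2M$ pairs.
\item[(f)] Let $a\wedge b\to c$ be any non-blank clause, and let $U\subseteq P$ be any set of size at least $Q/(2m)$. Then fewer than $Q/(4m)$ vertices marked by $c$ fail to draw a pair $(j,e)$ in which $j\in U$ and $e$ is a genuine rule of this clause.
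\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $k\ge m^{15}$. We condition on the labels. The number of genuine potential rules with a given head $x\in X_c$ is $\binom{|X_a|}3\binom{|X_b|}3$, which lies between $k^6/2500$ and $2k^6$. The expected number that become rules is between $\mu/2500$ and $2\mu$, and (b) follows.

For (c), consider the rules of the clause that were chosen with probability $q/T$. By \eqref{eq:par}, the expected number with body inside $Y$ is at most
\[
K^6Nq/T=K\cdot m^{24}kNq/32\le K .
\]
So the number exceeds $mK$ with probability at most $\exp(-mK)$. There are at most $\ell(\ell N+1)^K=\exp(O(K\log m))$ choices of the clause and $Y$. By (a) and (b), a non-blank clause has at most $8k\mu$ further rules.

For (d), a tag lies in $\rho h=mM$ profiles on average. The probability that some $K$ tags avoid some $K$ profiles is at most
\[
(\ell N)^Kh^K\exp(-\rho K^2)=\bigl(\ell Nh\exp(-m)\bigr)^K .
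\]
A profile avoids all the extra labels with probability at most $\exp(-\rho m^6k/2)=\exp(-m/2)$.

For (e), the two expectations are at most $m$ and $Q\ell M\eta\le M$ respectively.

For (f), condition also on the rules and profiles. A vertex marked by $c$ has a tag $x\in X_c$. By (b), it fails with probability at most
\[
\exp\Bigl(-\eta\cdot\frac{Q}{2m}\cdot\frac{\mu}{5000}\Bigr)=\exp(-m^2/10^4),
\]
independently of the other vertices. A union bound over the clause, the set $U$ and the failing vertices gives
\[
\ell\,2^Q\bigl(n_1\exp(-m^2/10^4)\bigr)^{Q/(4m)}\le \ell\,2^Q\exp(-2Q). \qedhere
\]
\end{proof}

\subsection{Analysis of the Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The reduction has the stated depth, since $G$ has polynomially many vertices. We establish its correctness in three claims.

\begin{claim}\label{cl:yes}
If the output of the circuit is true, then the reduction accepts with probability at least $0.9-O(1/m)$.
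\end{claim}

We first check that few vertices are deleted. A main vertex is marked by a fact with probability at most $mk\rho=m^{-4}$. Given the rules and profiles, its expected number of draws involving a fixed $j\in P$ is at most $\ell M\eta\le M/Q$. So it is deleted for one of the other two reasons with probability at most
\[
Q(M/Q)^2+n_1Q^2(M/Q)^4\le 1/m .
\]
By Markov's inequality, with probability $1-O(1/m)$ at least $0.9n_1$ main vertices remain and the conclusions of Lemma~\ref{lem:typ} hold. Assume that this happens.

By (e), each vertex of $P$ has at most $2mh\ell M\le Q/(2M)$ holders, so each main vertex has degree at most $2Q$. Since $n_1\ge m^{18}Q$, the instance is separated. Hence, with probability at least $0.9$, the algorithm returns a solution $\varphi$. As $P$ is a clique, it receives the colours $1,\dots,Q$ in some order.

We prove the following statement by induction on the level $d$.
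\begin{quote}
If $c$ is a true variable of level $d$, then fewer than $Q/(4m)$ vertices of $G$ marked by $c$ have colour greater than $dQ/m$.
\end{quote}
If $c$ is a fact, then no vertex of $G$ is marked by $c$. Otherwise there is a clause $a\wedge b\to c$ whose premises are true and have level less than $d$. Let $U$ be the set of $j\in P$ such that
\[
(d-1)Q/m<\varphi(j)\le dQ/m
\]
and no vertex marked by $a$ or $b$ has colour $\varphi(j)$. By induction, $|U|\ge Q/m-2Q/(4m)=Q/(2m)$.

Let $v$ be a vertex of $G$ that holds some $j\in U$, with a genuine rule $e$ of this clause as its role. Suppose that $\varphi(v)>\varphi(j)$. Since $\varphi$ is greedy, $v$ has a neighbour $u$ with $\varphi(u)=\varphi(j)$. Now $u\ne j$, because $v$ holds $j$. So $u$ is a main vertex not adjacent to $j$, which means that $u$ also holds $j$. By \eqref{eq:edge}, $S_u$ meets $\body(e)\subseteq X_a\cup X_b$. Thus $u$ is marked by $a$ or $b$, contradicting $j\in U$. Hence $\varphi(v)\le dQ/m$, and (f) completes the induction.

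All the extra variables are true, and by (d) every main vertex is marked by one of them. So at most $m^5Q$ main vertices have colour greater than $Q$. At least $0.9n_1-m^5Q\ge n_1/2$ main vertices therefore share a colour with a vertex of $P$. This proves Claim~\ref{cl:yes}.

\begin{claim}\label{cl:blank}
If all but at most $2m$ clauses are blank, then the acceptance probability is $\exp(-\Omega(m))$.
\end{claim}

Assume the conclusions of Lemma~\ref{lem:typ}. Fix $j\in P$ and a clause, and let $R$ be the bound that (c) gives for this clause. Let $I$ be an independent set of vertices that hold $j$ with roles from this clause.

For a rule $e$, let $I_e$ be the collection of profiles of the members of $I$ with role $e$. (We distinguish profiles by their index among the $h$ choices.) These profiles all contain the head of $e$, so $|I_e|\le2\rho h$. By (e), $|I|\le 2m\sum_e|I_e|$.

Call $e$ \emph{heavy} if $|I_e|\ge K$. For a heavy rule $e$, let $Y_e$ be the set of tags that lie in no profile of $I_e$. By (d), $|Y_e|<K$. If $e$ and $e'$ are distinct heavy rules, then
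\[
\body(e')\subseteq Y_e\quad\text{or}\quad\body(e)\subseteq Y_{e'} ,
\]
since otherwise two members of $I$, with roles $e$ and $e'$, would satisfy \eqref{eq:edge}. Each $Y_e$ contains the bodies of at most $R$ rules of the clause. So the number $r$ of heavy rules satisfies $\binom r2\le rR$, giving $r\le 3R$. Therefore
\[
|I|\le 2m\,(MK+3R\cdot2\rho h)=2mh\,(1+6R\rho).
\]

Here $1+6R\rho$ is at most $7m^2$ for a blank clause, and at most $7m^2+48\mu/m^5$ otherwise. In a proper colouring, the main vertices with the colour of $j$ form an independent set of holders of $j$. We sum over all $j$ and all clauses, using $2mhQ/n_1=2m^3/\mu$. The number of main vertices sharing a colour with a vertex of $P$ is at most
\[
n_1\cdot\frac{2m^3}{\mu}\Bigl(7m^2\ell+2m\cdot\frac{48\mu}{m^5}\Bigr)
=n_1\Bigl(\frac{28m^{11}}{\mu}+\frac{192}{m}\Bigr)<\frac{n_1}2 .
\]
This proves Claim~\ref{cl:blank}.

\begin{claim}\label{cl:no}
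For all sufficiently large $m$, if the output of the circuit is false, then the reduction accepts with probability less than $1/3$.
\end{claim}

Suppose that this fails for infinitely many $m$, and take a circuit for which it fails. For $0\le i\le g$, let $\mathcal D_i$ be the experiment in which a clause is blank exactly when it has a false premise $a\le i$. Then $\mathcal D_0$ is the reduction itself. In $\mathcal D_g$ only clauses with two true premises are non-blank, so Claim~\ref{cl:blank} applies. Hence, for some $i$, the acceptance probability in $\mathcal D_{i-1}$ exceeds that in $\mathcal D_i$ by at least $1/(4m)$.

The two experiments differ, so variable $i$ is false. It is therefore not a fact. Every clause with conclusion $i$ has a false premise smaller than $i$, and is blank in both experiments. Let $\mathcal C$ be the set of clauses that are blank in $\mathcal D_i$ but not in $\mathcal D_{i-1}$. Each has $i$ as a premise. In $\mathcal D_{i-1}$ the label $X_i$ affects $G$ only through the rules of $\mathcal C$, and in $\mathcal D_i$ it does not affect $G$ at all.

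Suppose that we are given a hypergraph $H$ on $A_i$, which is either planted or null with parameters $\delta,p,q$. We simulate the experiment as follows. Choose all labels other than $X_i$, and reject if one has size greater than $2k$. A \emph{context} consists of a clause of $\mathcal C$, a triple inside the label of its other premise, and a tag in the label of its conclusion. There are $T'\le\ell(2k)^4=T$ contexts, which we number.

A triple $f\subseteq A_i$ and a context together specify a potential rule. Every potential rule not of this form has the same probability in both experiments, and that probability does not depend on $X_i$. We sample those rules directly. For each edge $f$ of $H$, we choose $y\in\{1,\dots,T\}$ uniformly. If $y\le T'$, we make a rule from $f$ and context number $y$. We then complete the construction, run the algorithm and apply the acceptance test.

Consider a triple $f$ that is an edge of $H$ with probability $w\in\{p,q\}$. The simulation pairs it with at most one context, each with probability $w/T$. The corresponding experiment pairs it with each context independently with probability $w/T$. Only outcomes with exactly one context are more likely in the simulation, so the total variation distance is
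\[
T'\,\frac wT\Bigl(1-\bigl(1-\tfrac wT\bigr)^{T'-1}\Bigr)\le w^2 .
\]
Summing over $f$ and averaging over the hidden set gives at most $N^3q^2+k^3p^2\le m^{-30}$. Up to this error and $\exp(-\Omega(m))$, a planted $H$ produces $\mathcal D_{i-1}$, with its hidden set as $X_i$, and a null $H$ produces $\mathcal D_i$. So the acceptance probabilities of the simulation in the two cases differ by at least $1/(5m)$.

Finally, take a hypergraph on $\nu=m^3N$ points and split the points into $m^3$ blocks of size $N$. The induced hypergraphs are independent, and are either all planted or all null. Run the simulation on each, and compare the fraction that accept with a fixed threshold midway between the two acceptance probabilities. By Hoeffding's inequality this identifies the distribution with error at most $\exp(-m/50)$. Fixing the random choices gives circuits of polynomial size with advantage $1-o(1)$, for infinitely many $\nu$. This contradicts Hypothesis~\ref{hyp}, and proves Claim~\ref{cl:no} and the theorem.
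\end{proof}

\begin{corollary}\label{cor:dist}
Assume Hypothesis~\ref{hyp}, and consider algorithms that solve separated instances of two-class greedy colouring with probability at least $0.9$.
\begin{enumerate}
\item Unless $\mathbf P\subseteq\mathbf{RNC}$, there is no such parallel algorithm of depth $\polylog n$, and no such light distributed algorithm with $\polylog n$ rounds.
\item Suppose that, for some $\varepsilon>0$, monotone circuits with $m$ gates cannot be evaluated by a bounded-error parallel algorithm of depth $O(m^\varepsilon)$. Then, for some $\varepsilon'>0$, there is no such light distributed algorithm with $\Delta^{\varepsilon'}\polylog n$ rounds.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case Theorem~\ref{thm:hard} would evaluate circuits with bounded error in polylogarithmic depth. We can reduce the error by repetition, evaluate every gate in parallel, and check that the values are consistent. This makes the error one-sided, so $\mathbf P\subseteq\mathbf{RNC}$. In the second case take $\varepsilon'=\varepsilon/(2c_0)$ and use $\Delta\le n$.
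\end{proof}

\section{Algorithm for Parallel Greedy Colouring}

This section uses no hypothesis, and its notation is independent of the last.

\begin{theorem}\label{thm:alg}
There is a deterministic parallel algorithm of depth $n^{25/26}\polylog n$ that extends any greedy partial colouring of an $n$-vertex graph to a greedy colouring of the whole graph.
\end{theorem}

Starting with no vertex coloured gives a greedy colouring. Applying the theorem first to $G[P]$ and then to $G$ solves the two-class problem.

A \emph{step} is a computation of polylogarithmic depth. A colour is \emph{available} to an uncoloured vertex if no neighbour has it. We use two facts.
\begin{description}
\item[Fact 1] In one step we can greedily colour any independent set of uncoloured vertices, by giving each its smallest available colour.
\item[Fact 2] In one \emph{basic step} we can ensure that every uncoloured vertex is either greedily coloured or loses its smallest available colour. To do this, keep only the edges between uncoloured vertices with the same smallest available colour, and give the vertices of an MIS of that graph their smallest available colours.
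\end{description}

Let $s=\lceil n^{1/26}\rceil$. Our aim is to colour $\Omega(s)$ vertices per step. By Fact 1, independent sets of size $s$ achieve this. If we fail to find them, we prepare many small disjoint independent sets for each of many colours. Their sizes can take only $s$ values, so there are long runs of ties. A set in such a run can give up a vertex at no cost, because a set of the same size can take its place. This lets us improve the sets until most colours have many sets that are maximal within one common subgraph. Those colours can then be assigned together.

The algorithm repeats the phase in Table~\ref{tab:alg} while at least $C_0s^{25}$ vertices are uncoloured, for a large constant $C_0$. It then colours the remaining vertices one at a time. We set
\[
B=8s^3+1,\qquad W=8s^{10}.
\]

\begin{table}[t]
\caption{One phase of the parallel greedy colouring algorithm}\label{tab:alg}
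\centering
\fbox{\begin{minipage}{0.93\linewidth}\small
\begin{enumerate}
\item Each uncoloured vertex \emph{wants} its $s^{10}$ smallest available colours. Find a maximal matching between vertices and wanted colours. If it has at least $2s^{11}$ pairs, perform $s^{10}$ basic steps and end the phase.
\item Let $J$ be the matched colours and $U$ the unmatched uncoloured vertices. Give each $j\in J$ a family of $BW$ empty \emph{candidates}. A candidate for $j$ will always be an independent set of vertices of $U$ that want $j$. All candidates will be pairwise disjoint.
\item Sort the candidates for each colour by non-increasing size, and cut them into $B$ \emph{tiers} of $W$ sets. A colour is \emph{flat at} $t$ if its candidates in tiers $t$ and $t+1$ all have the same size. Choose $t<B$ with the fewest non-flat colours.
\item Let $\mathcal F$ be the tier-$t$ candidates of the flat colours. Let $A$ be the vertices of $U$ that lie in a member of $\mathcal F$ or in no candidate. A \emph{move} is a pair $(v,I)$, with $I\in\mathcal F$ and $v\in A\setminus I$, such that $v$ wants the colour of $I$ and has no neighbour in $I$. Find a maximal matching of moves. If it has fewer than $s^{19}$ moves, go to line 7.
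\item Select at least a tenth of the matched moves so that no candidate both gains and loses a vertex. For each selected $(v,I)$, transfer $v$ to $I$.
\item Set aside every candidate of size $s$, removing its vertices from $U$ and replacing it by an empty set. If at least $s^9$ sets have been set aside in this phase, colour $s^9$ of them in turn and end the phase. Otherwise go to line 3.
\item Let $A'$ be the vertices of $A$ in no matched move. For each $j\in J$ in increasing order, give colour $j$ to an MIS of the uncoloured vertices of $A'$ that want $j$. Do this as in Claim~\ref{cl:sweep}, stopping early once at least $s^{10}$ vertices have been coloured.
\end{enumerate}
\end{minipage}}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We bound the cost and the progress of each way in which a phase can end.

\begin{claim}\label{cl:first}
A phase that ends in line 1 takes $O(s^{10})$ steps and colours at least $s^{11}$ vertices.
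\end{claim}

After $s^{10}$ basic steps, a vertex that is still uncoloured has lost every colour that it wanted. So for each matched pair, either its vertex was coloured or its colour was used in this phase. The pairs have distinct vertices and distinct colours, which proves Claim~\ref{cl:first}.

If the phase continues, then $|J|<2s^{11}$. By maximality of the matching, the vertices of $U$ want only colours in $J$.

\begin{claim}\label{cl:loop}
Lines 3--6 take $O(s^9)$ steps in total.
\end{claim}

We first justify line 5. Say that two matched moves conflict if one takes a vertex from the candidate that the other enlarges. Each candidate is enlarged by at most one move, so there are no more conflicts than moves. At least half of the moves therefore have at most four conflicts. An MIS of the conflict graph on these moves contains at least a tenth of all the moves.

For $1\le r\le B$, let $\Phi_r$ be the total size of the $rW$ largest candidates for each colour, summed over the colours. Let $\Phi=\sum_r\Phi_r$. The candidates contain at most $|J|BWs=O(s^{25})$ vertices, so $\Phi=O(s^{28})$.

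Line 5 does not touch the tiers before $t$, and it only moves vertices into or within tier $t$. So no $\Phi_r$ with $r\ne t$ decreases. To bound the new $\Phi_t$, take for each flat colour its first $t-1$ tiers and its enlarged candidates, and complete these to $tW$ sets using tier $t+1$. The sets in tier $t+1$ are untouched, and have the size that those in tier $t$ had before the transfers. Hence $\Phi_t$ increases by at least the number of transfers, which is at least $s^{19}/10$.

Setting a candidate aside decreases $\Phi$ by at most $Bs$. Before the last iteration the total decrease is thus $O(s^{13})$. So there are $O(s^9)$ iterations, each of $O(1)$ steps. This proves Claim~\ref{cl:loop}.

In particular, a phase that ends in line 6 takes $O(s^9)$ steps and colours $s^{10}$ vertices.

\begin{claim}\label{cl:sweep}
Line 7 keeps the colouring greedy, colours at least $s^{10}$ vertices, and can be performed in $O(s^9)$ steps.
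\end{claim}

Suppose that $v$ receives colour $j$. This colour was available to $v$ at the start of the phase, and it is now given only to an independent set. Each smaller colour was either unavailable at the start, or was wanted by $v$ and has been given to a neighbour of $v$. So the colouring stays greedy.

The set $A'$ omits only $O(s^{25})$ uncoloured vertices, so $|A'|\ge s^{10}$ if $C_0$ is large. If every colour of $J$ is processed, then either all of $A'$ is coloured, or some vertex of $A'$ has lost all its $s^{10}$ wanted colours. In both cases at least $s^{10}$ vertices are coloured.

It remains to bound the number of steps. In line 3 the candidate sizes lie in $\{0,\dots,s-1\}$. So the sorted sizes for a colour drop fewer than $s$ times, and each drop makes the colour non-flat for at most two values of $t$. For the chosen $t$, the number of non-flat colours is therefore at most
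\[
2s|J|/(B-1)\le s^9/2 .
\]

Discard from $\mathcal F$ every candidate that occurs in a matched move or contains the vertex of a matched move. Fewer than $2s^{19}$ candidates are discarded. Each remaining candidate lies inside $A'$. By maximality of the matching, it is an MIS of the set of \emph{all} vertices of $A'$ that want its colour.

Call a colour \emph{bad} if it is non-flat or at least $W/2$ of its candidates were discarded, and \emph{good} otherwise. The number of bad colours is at most
\[
s^9/2+2s^{19}/(4s^{10})=s^9 .
\]
We process each bad colour in one step, by computing an MIS.

While fewer than $s^{10}$ vertices have been coloured, every good colour has a remaining candidate with no coloured vertex, because it has more than $4s^{10}$ disjoint ones. Such a candidate is an MIS of the uncoloured vertices of $A'$ that want the colour. Candidates for different colours are disjoint, so a whole run of consecutive good colours can be processed in one step. There are at most $s^9+1$ runs. This proves Claim~\ref{cl:sweep}.

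Every phase thus colours $\Omega(s)$ vertices per step. Including the final sequential part, the number of steps is $O(n/s+s^{25})=O(n^{25/26})$.
\end{proof}

\end{document}
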